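\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}\newtheorem{algorithm}{Algorithm}[section]
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\DD}{\mathbb D}
\newcommand{\ii}{\mathrm i}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\bn}{\boldsymbol n}
\newcommand{\bx}{\boldsymbol x}

\title{Exact Confidence Sets from Polylogarithmically Many Permutation Tests in Stratified Experiments with Binary Outcomes and a Fixed Allocation Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of inverting the stratified permutation test for the average treatment effect in a randomized experiment with binary outcomes, $n$ subjects, and $K$ strata.
The algorithm of Li, Spertus, and Stark tests on the order of $n^{2K+1}$ potential outcome tables if every stratum is balanced and $n^{3K}$ if none is.
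We show that if the strata share a fixed allocation ratio, such as 1:1 or 2:1, then $(C\log n)^{4K}$ tests recover the full-randomization confidence set exactly, for all data and all stratum sizes.
With $J$ different fixed ratios, $n^{J-1}(C\log n)^{4K}$ tests suffice, so the exponent of $n$ no longer grows with the number of strata.
The constant $C$ depends only on the ratios and the level $\alpha$.
These bounds hold at every level except $\alpha=2\Phi(-\sqrt3)\approx0.0833$, where we obtain $n^{K-1}(C\log n)^{4K}$.
\end{abstract}

\section{Introduction}

A stratified randomized trial divides $n$ subjects into $K$ groups and randomizes each group separately, usually in a ratio such as 1:1 or 2:1 that is set by the protocol.
When the response is binary, the randomization alone justifies a finite-sample confidence set for the average treatment effect (ATE).
This paper concerns the amount of computation needed to find that set.

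\subsection{Exact inference about the average treatment effect}

A value of the ATE does not determine the unobserved potential outcomes, so it is a composite hypothesis.
\citet{rh} retain a value if a permutation test accepts at least one table of potential outcomes that has that ATE and agrees with the data.
The difficulty is the number of such tables.

For balanced unstratified experiments, \citet{ld} reduced the number of tests to $O(n^2)$.
\citet{acl} reduced it to $O(n\log n)$ and gave an $O(n^2)$ bound without balance.
\citet{zhang} showed that $O(\log n)$ tests suffice for balanced Bernoulli and matched-pairs designs, by identifying the tables with the most dispersed randomization distributions.
\citet{wilson} gives a different fast procedure for matched pairs.

\subsection{The cost of stratification}

Stratified versions of the procedure appear in \citet{rh} and \citet{chiba}.
\citet{lss} call it the \emph{stratified permutation test} (SPT).
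In their simulations it generally gave the shortest intervals among the valid methods, but it was feasible only with very few strata.
Their Theorem~B.2 shows that if the strata have sizes $n_1,\dots,n_K$ and the first $K_0\ge1$ are balanced, it is enough to test
\begin{equation}\label{eq:lss}
O\Big(\sum_{k\le K_0}n_k\times\prod_{k\le K_0}n_k^2\times\prod_{k>K_0}n_k^3\Big)
\end{equation}
tables.
With no balanced stratum the count is $O(\prod_k n_k^3)$.
We know of no better bound for strata of general sizes.

Our contributions, for designs with fixed allocation ratios, are the following:
\begin{enumerate}[i.]
\item We show that a variance calculation decides all but a bounded number of ATE values.
\item For the remaining values, we determine the structure of a table that maximizes the $P$-value.
\item We use that structure to compute the confidence set exactly, with a number of tests whose exponent in $n$ does not depend on $K$.
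\end{enumerate}

\section{Notation}

We largely follow \citet{lss}.
In stratum $k$, a simple random sample of $m_k$ of the $n_k$ subjects is treated, independently of the other strata.
The \emph{treated fraction} is $f_k:=m_k/n_k\in(0,1)$; we write $f$ when the stratum is clear.
Subject $j$ of stratum $k$ has treatment indicator $Z_{kj}$ and is of \emph{type} $ab$ if its potential outcomes are $y_{kj}(1)=a$ and $y_{kj}(0)=b$.
The potential outcome table $\bv=(v_{kab})$ counts the types.
The observed table $\bn=(n_{kuy})$ counts the subjects in stratum $k$ with assignment $u$ and response $y$.
Put
\[
D:=\sum_k(v_{k10}-v_{k01}),\qquad
T:=\sum_k\Big(\frac{n_{k11}}{f_k}-\frac{n_{k01}}{1-f_k}\Big),\qquad t:=|T-D|.
\]
Then $D/n$ is the ATE and $T/n$ is the observed value of its usual estimator $\hat\tau$.

Give each subject the \emph{score} $w_{kj}:=y_{kj}(1)/f_k+y_{kj}(0)/(1-f_k)$.
Under $\bv$, the random variable $n\hat\tau-D$ equals
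\[
S:=\sum_kS_k,\qquad S_k:=\sum_j(Z_{kj}-f_k)w_{kj}.
\]
The full-randomization $P$-value is $p(\bv):=\PP(|S|\ge t)$, and $\bv$ is \emph{accepted} if $p(\bv)>\alpha$.
The SPT confidence set $\mathcal C_\alpha$ consists of the values $D/n$ of the accepted tables that are compatible with $\bn$.

We parametrize the compatible tables as follows.
A \emph{cell} $g=(k,u,y)$ contains $n_g:=n_{kuy}$ subjects, each with one unobserved outcome.
A subject is \emph{high} if that outcome takes the value giving the larger individual effect, and \emph{low} otherwise.
An \emph{imputation} $\bx=(x_g)$, $0\le x_g\le n_g$, gives the number of high subjects in each cell.
The compatible tables are exactly those that arise from imputations, so we also write $p(\bx)$.
To \emph{raise} a subject is to change it from low to high, and to \emph{lower} it is the reverse.
A raise in cell $g$ adds $1$ to $D$, adds $h_g$ to the subject's score, and subtracts $a_g$ from $v_{k10}+v_{k01}$:
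\begin{center}
\begin{tabular}{ccccc}
\toprule
label $(u,y)$ & low type & high type & $h_g$ & $a_g$\\
\midrule
$(1,1)$ & 11 & 10 & $-1/(1-f)$ & $-1$\\
$(1,0)$ & 01 & 00 & $-1/(1-f)$ & $+1$\\
$(0,1)$ & 01 & 11 & $1/f$ & $+1$\\
$(0,0)$ & 00 & 10 & $1/f$ & $-1$\\
\bottomrule
\end{tabular}
\end{center}

Let $V_k:=\operatorname{Var}S_k$ and $\sigma^2:=\sum_kV_k$.
Let $\bar w_k$ be the mean score in stratum $k$, and let $\mu_k:=1-2f(1-f)\bar w_k$.
Since $f(1-f)w^2=w-\mathbf 1\{y(1)\ne y(0)\}$,
\begin{equation}\label{eq:var}
V_k=\frac{f(1-f)}{n_k-1}\sum_{j<j'}(w_{kj}-w_{kj'})^2
=\frac{n_k}{n_k-1}\Big\{\frac{n_k(1-\mu_k^2)}{4f(1-f)}-v_{k10}-v_{k01}\Big\}.
\end{equation}
A raise in cell $g$ therefore changes $V_k$ by $G_g+O(1/n_k)$, where $G_g:=\mu_kh_g+a_g$ is the \emph{gain} of the cell.

\section{Inverting the Stratified Permutation Test}

\subsection{The number of tests}

Let $\Phi$ be the standard normal distribution function, and let $\alpha_*:=2\Phi(-\sqrt3)$.

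\begin{theorem}\label{thm:main}
Fix $\alpha\in(0,1)$ with $\alpha\ne\alpha_*$ and an integer $Q\ge2$.
There are a constant $C=C(\alpha,Q)$ and a deterministic algorithm with the following property.
Suppose the fractions $f_1,\dots,f_K$ take $J$ distinct values, each with denominator at most $Q$ in lowest terms.
Then, for every observed table, the algorithm returns $\mathcal C_\alpha$ exactly and tests at most
\[
n^{J-1}(C\log n)^{4K}
\]
potential outcome tables.
For rational $\alpha$, its running time is at most this number times a fixed polynomial in $n$.
If $\alpha=\alpha_*$, the bound on the number of tests holds with $K$ in place of $J$.
\end{theorem}

Table~\ref{tab:rates} compares the theorem with \eqref{eq:lss}.
For every $\epsilon>0$ we have $(C\log n)^{4K}\le(4CK/\epsilon)^{4K}n^\epsilon$, and $J\le Q^2$.
So for fixed $Q$ and rational $\alpha\ne\alpha_*$, the problem is fixed-parameter tractable in $K$.
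The running time remains polynomial in $n$ when $K=O(\log n/\log\log n)$.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Allocation & \citet{lss} & Theorem~\ref{thm:main}\\
\midrule
1:1 in every stratum & $n^{2K+1}$ & $(\log n)^{4K}$\\
2:1 in every stratum & $n^{3K}$ & $(\log n)^{4K}$\\
1:1 in $K_0$ strata, 2:1 in the rest & $n^{3K-K_0+1}$ & $n(\log n)^{4K}$\\
\bottomrule
\end{tabular}
\caption{Order of the bound on the number of tests for a 95\% confidence set, with $K$ fixed and strata of comparable sizes.}
\label{tab:rates}
\end{table}

The gain comes from large strata.
For matched pairs, the algorithm of \citet{zhang} is much faster.
If our algorithm stores its results and identifies equivalent tables by Theorem~B.1 of \citet{lss}, its number of tests also obeys \eqref{eq:lss}.

\subsection{Outline of the method}

Under a normal approximation, the table that is hardest to reject is the one with the largest variance; \citet{fogarty} use this for large-sample inference in matched studies.
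A Berry--Esseen bound makes this into an exact decision for all but $O(1)$ values of $D$.

For the remaining values, the largest $P$-value can be arbitrarily close to $\alpha$, so we must find a table that attains it.
We use pairwise exchanges, in the spirit of \citet{hoeffding}.
At a maximizer, raising one subject and lowering another cannot increase $p$.
Hence cells whose counts are far from their limits have nearly equal gains.

This condition locates the maximizer except along certain lines, on which the variance is linear and the gains are constant.
There can be one such line in every stratum.
The fourth cumulant determines the positions on these lines.
Its leading effect on $p$ is proportional to $z^3-3z$, where $z:=\Phi^{-1}(1-\alpha/2)$, and this vanishes at $\alpha_*$.

Appendix~\ref{app:A} proves the analytic estimates.
Appendix~\ref{app:B} gives the structure of maximizers, the algorithm, and the proof of Theorem~\ref{thm:main}.

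\section{Extensions and Limitations}

\subsection{Arbitrary allocation ratios}

Theorem~\ref{thm:main} gives no uniform bound when the denominators of the $f_k$ grow with $n$.
In that case we have only a smaller improvement: the first factor in \eqref{eq:lss} can be replaced by $\log n$.

To see this, fix $v_{k11}$ and $v_{k00}$ in the balanced strata and the whole table in the others.
This fixes the distribution of $S$.
In a balanced stratum it also fixes, for each observed response, the number of subjects with a nonzero effect.
The number of these in the treated arm ranges over an interval of integers, and moving one to the other arm changes $D$ by $2$.
So the attainable values of $D$ form an arithmetic progression.
Since $p$ is nonincreasing in $|T-D|$, bisection on each side of $T$, as in \citet{acl}, finds the accepted values.

\subsection{Monte Carlo $P$-values}

\citet{lss} implement SPT with a fixed sample of random allocations, and \eqref{eq:lss} holds for that version as well as for full randomization.
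Theorem~\ref{thm:main} concerns full randomization only.
For the designs it covers, $S$ takes $O(n)$ values and its distribution can be computed exactly by convolution, so no simulation is needed.

\section{Conclusions}

With a common fixed allocation ratio and a fixed number of strata, the exact SPT confidence set at the usual levels requires only polylogarithmically many tests.
This holds for balanced and unbalanced designs alike.

The result is a bound on complexity.
We have not evaluated the constants built into the algorithm, we expect those from our proof to be large, and we make no claim about speed at typical trial sizes.
Open problems include finding usable constants, removing the exception at $\alpha_*$, and treating nearly balanced strata of odd size.

\appendix

\section{Estimates for the Randomization Distribution}\label{app:A}

Positive constants $c,C$ and the constants implied by $O(\cdot)$ and $\asymp$ depend only on $\alpha$ and $Q$.
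Interchanging the two response values negates $T$, $D$, and $S$, so we assume $T\ge0$.
Put
\[
\nu:=n-T,\qquad s_k:=n_k-v_{k10}.
\]
The scores come from a finite set that depends only on $Q$.
By \eqref{eq:var}, $V_k=O(s_k)$, and all but $O(V_k)$ subjects of stratum $k$ have the most common score in that stratum.

\subsection{Characteristic functions}

In the first two lemmas, $Z_1,\dots,Z_N$ indicate a simple random sample of size $m$, with $1/(2Q)\le m/N\le1-1/(2Q)$.
For complex $\zeta_1,\dots,\zeta_N$, define
\[
\EE_\zeta Y:=\EE\Big[Y\prod_j\zeta_j^{Z_j}\Big]\Big/\,\EE\prod_j\zeta_j^{Z_j},\qquad P_j:=\EE_\zeta Z_j.
\]
Covariances and conditional expectations under $\EE_\zeta$ are given by the usual formulas.

We use the Grace--Walsh--Szeg\H{o} theorem \citep[\S2]{bb}.
It states that if $F$ is a symmetric polynomial of degree at most one in each variable and the $\zeta_j$ lie in a closed disc, then $F(\zeta_1,\dots,\zeta_N)=F(\xi,\dots,\xi)$ for some $\xi$ in that disc.

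\begin{lemma}\label{lem:tilt}
There is $\delta_0>0$ such that the following holds if the $\zeta_j$ take at most four values, all within $\delta_0$ of $1$.
The functional $\EE_\zeta$ is well defined, $P_j=O(1)$, and $\operatorname{Cov}_\zeta(Z_j,Z_{j'})=O(1/N)$ for $j'\ne j$.
Conditioning on $Z_{j'}$, or replacing $\zeta_{j'}$ by another of the four values, changes $P_j$ by $O(1/N)$.
\end{lemma}

\begin{proof}
First allow arbitrary $\zeta_j$ within $3\delta_0<1$ of $1$.
By the Grace--Walsh--Szeg\H{o} theorem, the elementary symmetric polynomials $e_r$ do not vanish there, so $\EE_\zeta$ is well defined.
Apply the theorem to $e_m-ue_{m-1}$ in the variables $\zeta_{-j}$ other than $\zeta_j$, with the number $u$ chosen to make it vanish.
This gives
\[
\frac{P_j}{1-P_j}=\frac{\zeta_je_{m-1}(\zeta_{-j})}{e_m(\zeta_{-j})}=\frac{m}{N-m}\cdot\frac{\zeta_j}{\xi},\qquad|\xi-1|\le3\delta_0.
\]
Thus $P_j=m/N+O(\delta_0)$ for small $\delta_0$.
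The same argument applies to the conditional sample given $Z_{j'}$, unless $Z_j$ is then constant.
This proves the lemma for bounded $N$.

For large $N$, it shows that the four numbers $P_{uu'}:=\EE_\zeta\mathbf 1\{Z_j=u,Z_{j'}=u'\}$ have modulus $\asymp1$.
The covariance equals $P_{10}P_{01}(\Omega-1)$, where $\Omega:=P_{11}P_{00}/(P_{10}P_{01})$ does not depend on $\zeta_j$ or $\zeta_{j'}$.
To bound $\Omega-1$, we may therefore suppose that $\zeta_{j'}$ belongs to a set of at least $(N-2)/4$ equal coordinates that excludes coordinate $j$.
Multiply those coordinates by $e^s$.
The derivative of $P_j$ at $s=0$ is $O(1)$ by Cauchy's estimate.
It is also a sum of at least $(N-2)/4$ covariances, each equal to $\operatorname{Cov}_\zeta(Z_j,Z_{j'})$.
Hence $\Omega-1=O(1/N)$.

Conditioning on $Z_{j'}$ changes $P_j$ by the covariance divided by $P_{j'}$ or by $P_{j'}-1$.
The conditional value does not depend on $\zeta_{j'}$, which gives the last assertion.
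\end{proof}

The next bound is of a classical kind; see \citet{roos} and the references there.
We prove it by the standard device of random pairing.

\begin{lemma}\label{lem:env}
If the real numbers $w_1,\dots,w_N$ take at most four values, then for real $\theta$,
\[
\big|\EE e^{\ii\theta\sum_jZ_jw_j}\big|\le\exp\Big\{-\frac cN\sum_{j,j'}\sin^2\frac{\theta(w_j-w_{j'})}2\Big\}.
\]
\end{lemma}

\begin{proof}
We may assume that the double sum is positive.
Choose the two level sets $\mathcal G,\mathcal H$ of $w$ that contribute most to it, with $|\mathcal G|\le|\mathcal H|$.
Let $\Delta$ be the difference of their values, and let $r:=\min(m,N-m)$.

Place the subjects uniformly at random in $N$ slots, $2r$ of which form $r$ pairs.
Form the smaller arm by choosing one member of each pair with a fair coin.
Given the placement, the characteristic function has modulus at most $|\cos(\theta\Delta/2)|^Y$, where $Y$ counts the pairs that join $\mathcal G$ to $\mathcal H$.

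Now reveal the slot of an unexposed member of $\mathcal G$, together with its partner if it has one.
Do this $\lceil\min(|\mathcal G|,r)/2\rceil\ge c|\mathcal G|$ times.
Before each step, at least $r$ paired slots and $|\mathcal H|/2$ members of $\mathcal H$ are unexposed.
So each step finds a pair counted by $Y$ with conditional probability at least $r|\mathcal H|/(2N^2)$.
It follows that $\EE\beta^Y\le\exp\{-c(1-\beta)|\mathcal G||\mathcal H|/N\}$ for $0\le\beta\le1$.
Finally, $1-|\cos x|\ge\frac12\sin^2x$.
\end{proof}

Let $\phi_k$ and $\phi$ be the characteristic functions of $S_k$ and $S$.
With $M:=Q!$, the scores, the $S_k$, and $t$ all lie in $M^{-1}\ZZ$, so we regard a real frequency $\theta$ as a point of the circle $\mathbb R/2\pi M\ZZ$.
Let $\Theta$ be the finite set of $\theta$ such that $\theta\Delta\in2\pi\ZZ$ for some nonzero difference $\Delta$ of possible scores.
Lemma~\ref{lem:env} and \eqref{eq:var} give
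\begin{equation}\label{eq:env}
|\phi(\theta)|\le\exp\{-c\sigma^2\operatorname{dist}(\theta,\Theta)^2\}.
\end{equation}

Fix a small $\eta_0>0$ depending only on $Q$, such that the arcs of radius $\eta_0$ about the points of $\Theta$ are disjoint.
Let $\DD:=\{\eta\in\mathbb C:|\eta|\le2\eta_0\}$.
Within a stratum, write $\EE_\eta$ and $P_j(\eta)$ for $\EE_\zeta$ and $P_j$ at $\zeta_j=e^{\ii\eta w_{kj}}$.
For small $\eta_0$, Lemma~\ref{lem:tilt} applies throughout $\DD$.
Changing the score of subject $j$ by $h$ multiplies $\phi_k(\eta)$ by
\begin{equation}\label{eq:step}
e^{-\ii\eta hf}\{1+(e^{\ii\eta h}-1)P_j(\eta)\}.
\end{equation}
We take $\eta_0$ small enough that this factor is within $1/2$ of $1$ on $\DD$.

\begin{lemma}\label{lem:ratio}
The following hold uniformly on $\DD$.
\begin{enumerate}[(a)]
\item For a raise in cell $g$, the factor \eqref{eq:step} is $R_g^\circ(\eta)+O(s_k/n_k)$, where $R_g^\circ$ depends only on $f$ and the label of $g$.
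If $f=1/2$, then $R_g^\circ(\eta)=(\cos\eta)^{a_g}$.
\item Let $f=1/2$ and $d:=|v_{k11}-v_{k00}|$.
Changing two scores from $(2,2)$ to $(4,0)$ multiplies $\phi_k(\eta)$ by
\[
1-\frac{n_k}{n_k-1}\sin^2\eta+O\big((1+d)s_k/n_k^2\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Lemma~\ref{lem:tilt}, changing all the other subjects to type 10 changes $P_j(\eta)$ by $O(s_k/n_k)$.
After that change, $S_k=(Z_{kj}-f)(w_{kj}-1/f)$, whose distribution does not involve $n_k$.
For $f=1/2$, its characteristic function is $\cos\eta$ for types 11 and 00, and $1$ for types 10 and 01.

(b) Call the two subjects 1 and 2, and put $X_j:=2Z_{kj}-1$.
By symmetry between them, the factor is
\[
\EE_\eta e^{\ii\eta(X_1-X_2)}=\cos^2\eta+\sin^2\eta\;\EE_\eta X_1X_2.
\]
If $d=0$, then $\EE_\eta X_1=0$, because interchanging the subjects of types 11 and 00 and reversing every assignment preserves $S_k$ and negates $X_1$.
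By Lemma~\ref{lem:tilt}, $\EE_\eta X_1=O(d/n_k)$ in general.
Therefore $\EE_\eta X_1X_j=O((1+d)/n_k)$ for all $j\ne1$.
These $n_k-1$ numbers sum to $-1$, and all but at most $s_k$ of them equal $\EE_\eta X_1X_2$.
Thus $(n_k-1)\EE_\eta X_1X_2=-1+O((1+d)s_k/n_k)$.
\end{proof}

\subsection{Screening by variance}

We obtain a normal approximation from the absence of zeros, as in \citet{lprs} and \citet{ms}.
Stratum $k$ can be produced from a stratum with constant scores by $O(V_k)$ changes, so $\log\phi=O(\sigma^2)$ on $\DD$ by \eqref{eq:step}.
Cauchy's estimate, \eqref{eq:env}, and the inequality $|e^a-e^b|\le|a-b|\max(|e^a|,|e^b|)$ give
\begin{equation}\label{eq:gauss}
|\phi(\eta)-e^{-\sigma^2\eta^2/2}|\le C\sigma^2|\eta|^3e^{-c\sigma^2\eta^2},\qquad-\eta_0\le\eta\le\eta_0.
\end{equation}
Esseen's smoothing inequality \citep[\S XVI.3]{feller} bounds the Kolmogorov distance between $S/\sigma$ and $\Phi$ by a constant times
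$\int_{-\eta_0}^{\eta_0}|\phi(\eta)-e^{-\sigma^2\eta^2/2}|\,|\eta|^{-1}d\eta+1/(\sigma\eta_0)$.
Hence, for $\sigma>0$,
\begin{equation}\label{eq:be}
p=2\Phi(-t/\sigma)+O(1/\sigma).
\end{equation}

For each attainable $D$, let $\sigma_*(D)$ be the largest $\sigma$ among imputations with that value of $D$.
Call $D$ \emph{borderline} if $|t-z\sigma_*(D)|<C_0$, where $C_0$ is a sufficiently large constant.

\begin{lemma}\label{lem:screen}
\begin{enumerate}[(a)]
\item If $D$ is not borderline, then $D/n\in\mathcal C_\alpha$ if and only if $t<z\sigma_*(D)$.
\item There are $O(1)$ borderline values.
\item An accepted imputation with borderline $D$ satisfies $t=z\sigma+O(1)$, $t=O(1+\sqrt\nu)$, and $\sum_ks_k\le\nu+t$.
If $\nu$ exceeds a constant, it also satisfies $\sigma^2\asymp\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
For large $C_0$, any table with $t\ge z\sigma+C_0$ is rejected and any table with $t\le z\sigma-C_0$ is accepted.
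For $\sigma$ above a constant, this follows from \eqref{eq:be}.
For bounded $\sigma$, the first claim follows from Chebyshev's inequality and the second is vacuous.
This proves (a) and the first claim of (c).

One raise or lowering changes $\sigma^2$ by $O(1)$, so $\sigma_*^2(D)-\sigma_*^2(D')=O(|D-D'|)$.
Two borderline values on the same side of $T$ therefore satisfy $|D-D'|\le2C_0+C|D-D'|^{1/2}$.
This proves (b).

Every imputation has $\sum_ks_k\le n-D\le\nu+t$, so $\sigma_*^2(D)=O(\nu+t)$.
For borderline $D$, this gives $t=O(1+\sqrt\nu)$ and $\sigma_*^2(D)=O(1+\nu)$.
Since $\sigma=\sigma_*(D)+O(1)$, it remains to show that $\sigma_*^2(D)\ge c\nu$ for large $\nu$.

Let $B:=\sum_k(n_{k10}+n_{k01})$.
We have $\nu=\sum_k\{n_{k10}/f_k+n_{k01}/(1-f_k)\}$, so $\nu/Q\le B\le\nu-\nu/Q$.
The number of high subjects is $D+B\ge B-t$, and the number of low subjects is $n-D-B\ge\nu-B-t$.
Both are at least $c\nu$.

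Choose the $D+B$ high subjects uniformly at random, and consider two subjects in one stratum.
With probability at least $c$, both are in the more common state.
With probability at least $c\nu/n$, only the second is.
Their scores differ on at least one of these two events.
By \eqref{eq:var}, the expected value of $\sigma^2$ is at least $c\nu$.
\end{proof}

\section{Reducing the Number of Tables Tested}\label{app:B}

Partition the strata into \emph{classes}.
If $\alpha\ne\alpha_*$, a class consists of all strata with a given treated fraction.
If $\alpha=\alpha_*$, each stratum is its own class.
The \emph{total} of a class is the sum of $x_g$ over its cells.

Let $A$ be a large constant, depending only on $\alpha$ and $Q$, and put $L:=A\log n$.
The constants $c$, $C$, and those in $O(\cdot)$ do not depend on $A$; those in $O_A(\cdot)$ may.
We assume $n\ge n_0$, with $n_0$ chosen after $A$.

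A cell is \emph{free} if $AL<x_g<n_g-AL$.
A stratum is \emph{simple} if it has exactly one free cell, and \emph{flat} if it has a free cell in each arm.
An imputation is \emph{extremal} if it maximizes $p$ among imputations with the same class totals and has the fewest free cells among those maximizers.

In Sections~\ref{sec:exch} and~\ref{sec:struct}, $\bx$ is an accepted extremal imputation with borderline $D$ and at least one free cell.
No low subject has type 10, so $\sum_ks_k>AL$.
Lemma~\ref{lem:screen} then gives
\begin{equation}\label{eq:scale}
\nu\ge AL/2,\qquad\sum_ks_k\le2\nu,\qquad\sigma^2\asymp\nu,\qquad t=z\sigma+O(1).
\end{equation}

\subsection{The effect of an exchange}\label{sec:exch}

Put $t':=t-1/(2M)$.
Fourier inversion on $M^{-1}\ZZ$ gives
\begin{equation}\label{eq:inv}
1-p=\int_{-\pi M}^{\pi M}H(\theta)\phi(\theta)\,d\theta,\qquad H(\theta):=\frac{\sin t'\theta}{2\pi M\sin(\theta/2M)}.
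\end{equation}
On this range, $|H(\theta)|\le C\min(n,1/|\theta|)$.

Let $\theta_0\in\Theta$, and let $w_k^\circ$ be a most common score in stratum $k$.
Call subject $j$ of that stratum a \emph{stray} at $\theta_0$ if $\theta_0(w_{kj}-w_k^\circ)\notin2\pi\ZZ$.
Call $\theta_0$ and its arc \emph{live} if every stratum has at most $L$ strays.
The point $0$ is live.

On an arc that is not live, Lemma~\ref{lem:env} gives $|\phi|\le e^{-cL}$.
Off all the arcs, $|\phi|\le e^{-c\nu}$ by \eqref{eq:env}.
So for large $A$, the complement of the live arcs contributes $O(n^{-6})$ to \eqref{eq:inv}.
This remains true after $O(1)$ scores are changed, since the exponent in Lemma~\ref{lem:env} changes by $O(1)$.

A free cell $g$ has more than $L$ subjects with each of its two scores.
At a live $\theta_0$ these subjects cannot be strays, so
\begin{equation}\label{eq:period}
\theta_0h_g\in2\pi\ZZ.
\end{equation}
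If a class contains a flat stratum, then \eqref{eq:period} holds for every cell of the class, and the class has no strays at $\theta_0$ under any imputation.

Define
\[
I_r:=-\sum_{\theta_0\text{ live}}\int_{-\eta_0}^{\eta_0}H(\theta_0+\eta)\,\phi(\theta_0+\eta)\,(\ii\eta)^r\,d\eta.
\]
These numbers are real, because the live set is symmetric about $0$.

\begin{lemma}\label{lem:I}
We have $I_3=O(\nu^{-2})$, $I_5=O(\nu^{-3})$, and
\[
I_2=\frac{2z\Phi'(z)}{\sigma^2}+O(\nu^{-3/2}),\qquad
I_4=\frac{2(z^3-3z)\Phi'(z)}{\sigma^4}+O(\nu^{-5/2}).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:env}, the arcs with $\theta_0\ne0$ contribute $O(\nu^{-(r+1)/2})$.
On the arc about $0$, use \eqref{eq:gauss} and $H(\eta)=\sin(t'\eta)/(\pi\eta)+O(|\eta|)$.
Up to an error of the same order, $I_r$ equals
\[
-\int_{\mathbb R}\frac{\sin t'\eta}{\pi\eta}(\ii\eta)^re^{-\sigma^2\eta^2/2}d\eta
=\frac{d^r}{dy^r}\Big[\Phi\Big(\frac{y-t'}\sigma\Big)+\Phi\Big(\frac{-y-t'}\sigma\Big)\Big]_{y=0}.
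\]
This vanishes for odd $r$.
For $r=2,4$, differentiate and use $t'/\sigma=z+O(\nu^{-1/2})$.
\end{proof}

An \emph{exchange} consists of at most $Q$ raises and equally many lowerings, in strata $k$ and $l$ of one class; $k=l$ is allowed.
If the class has a flat stratum, any cells may be used, and we set $\Lambda:=0$.
Otherwise only free cells may be used, and we set $\Lambda:=L/n_k+L/n_l$.

Let $\bx'$ be the result of an exchange.
On $\DD$, write
\[
R(\eta):=\frac{\phi_{\bx'}(\eta)}{\phi_{\bx}(\eta)}=1+\sum_{r\ge2}c_r(\ii\eta)^r,\qquad\varepsilon:=\sup_\DD|R-1|=O(1).
\]
If $\Delta_r$ is the change in the $r$th cumulant of $S$, then $c_2=\Delta_2/2$, $c_3=\Delta_3/6$, and $c_4=\Delta_4/24+\Delta_2^2/8$.

\begin{lemma}\label{lem:exch}
Every exchange satisfies
\begin{equation}\label{eq:second}
0\ge p(\bx')-p(\bx)=c_2I_2+c_3I_3+c_4I_4+O(\varepsilon\nu^{-3}+\Lambda\nu^{-1}+n^{-6}).
\end{equation}
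In particular,
\begin{equation}\label{eq:first}
\Delta_2\le C(\varepsilon/\nu+\Lambda+n^{-5}).
\end{equation}
\end{lemma}

\begin{proof}
The inequality in \eqref{eq:second} holds because $\bx$ is extremal.
Let $\theta=\theta_0+\eta$ lie on a live arc, and consider raising subject $j$ in cell $g$ of stratum $k$.
Put $h=h_g$.
By \eqref{eq:period} and $hf\in\{1,1+h\}$, the new value of $\phi_k(\theta)$ is
\[
e^{-\ii\theta_0}e^{-\ii\eta hf}\,\EE\big[e^{\ii\theta S_k}\{1+(e^{\ii\eta h}-1)Z_{kj}\}\big].
\]
If the stratum has no strays, $e^{\ii\theta_0S_k}$ is constant.
The raise then multiplies $\phi(\theta)$ by exactly $e^{-\ii\theta_0}$ times \eqref{eq:step}.
This covers $\theta_0=0$ and all classes with a flat stratum.

Otherwise $g$ is free, so $n_k>2AL$ and $j$ is not a stray.
Condition on the assignments of the at most $L$ strays in stratum $k$, which makes $e^{\ii\theta_0S_k}$ constant.
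For large $A$, the conditional sampling fractions stay in the range of Lemmas~\ref{lem:tilt} and~\ref{lem:env}.
By Lemma~\ref{lem:tilt}, the conditioning changes $P_j(\eta)$ by $O(L/n_k)$.
By Lemma~\ref{lem:env} and \eqref{eq:scale}, the conditional characteristic function of $S$ at $\theta$ has modulus at most $\exp\{-c(\sigma^2-CL)\eta^2\}\le e^{-c'\nu\eta^2}$.
So the same multiplication rule holds with additive error $O(|\eta|e^{-c\nu\eta^2}L/n_k)$.

A lowering is treated in the same way, with $e^{\ii\theta_0}$ in place of $e^{-\ii\theta_0}$.
By \eqref{eq:period}, the same set of strays serves at every step.
The phases cancel over the exchange, so on the live arcs
\[
\phi_{\bx'}(\theta_0+\eta)=R(\eta)\phi_{\bx}(\theta_0+\eta)+O(\Lambda|\eta|e^{-c\nu\eta^2}),
\]
with no error term when $\theta_0=0$.
Since $H$ is bounded on the other arcs, the error contributes $O(\Lambda/\nu)$ to \eqref{eq:inv}.

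By Cauchy's estimate, $c_2,\dots,c_5=O(\varepsilon)$, and the Taylor remainder of $R$ after degree five is $O(\varepsilon\eta^6)$.
The remainder and the term $c_5I_5$ each contribute $O(\varepsilon\nu^{-3})$.
This proves \eqref{eq:second}.
Dividing by $I_2\asymp1/\nu$ gives \eqref{eq:first}.
\end{proof}

\subsection{The structure of extremal imputations}\label{sec:struct}

Consider a flat stratum $k$ with free treated cell $g$ and free control cell $g'$.
Let $q$ be the denominator of $f$, and put
\[
\mu^\circ:=f(1-f)(a_g-a_{g'}),\qquad\lambda:=(1-f)a_g+fa_{g'}.
\]
Then $G_{g'}-G_g=(\mu_k-\mu^\circ)/\{f(1-f)\}$, and both gains equal $\lambda$ when $\mu_k=\mu^\circ$.
A \emph{flat move} raises $q(1-f)$ subjects in $g$ and $qf$ subjects in $g'$.
It preserves $\mu_k$, so by \eqref{eq:var} it changes $V_k$ by exactly $q\lambda n_k/(n_k-1)$.

We also need the third and fourth cumulants of $S_k$ for $n_k\ge4$.
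Let $W_r:=\sum_j(w_{kj}-\bar w_k)^r$, and let $f^{(r)}$ be the probability that $r$ given subjects are all treated.
Expanding the powers of $S_k=\sum_jZ_{kj}(w_{kj}-\bar w_k)$ gives
\begin{align*}
\EE S_k^3&=\gamma_3W_3,&\gamma_3&:=f-3f^{(2)}+2f^{(3)},\\
\EE S_k^4&=\gamma_4W_4+3(f^{(2)}-2f^{(3)}+f^{(4)})W_2^2,&\gamma_4&:=f-7f^{(2)}+12f^{(3)}-6f^{(4)}.
\end{align*}
Since $V_k=(f-f^{(2)})W_2$, the fourth cumulant is $\gamma_4W_4+3b_kV_k^2$, where
\[
b_k:=\frac{(m_k-1)(n_k-m_k-1)\,n_k(n_k-1)}{m_k(n_k-m_k)(n_k-2)(n_k-3)}-1.
\]
For fixed $f$, the coefficients $\gamma_3$ and $\gamma_4$ are smooth functions of $1/n_k$ near $0$, and
\begin{equation}\label{eq:b}
b_k=-\frac{(1-2f)^2}{f(1-f)n_k}+O(n_k^{-2}).
\end{equation}
If $f=1/2$, then $\gamma_3=0$ and $b_k=2/\{n_k(n_k-3)\}$.

When $\alpha\ne\alpha_*$, Lemma~\ref{lem:I} gives $|I_4|\asymp\nu^{-2}$.
In that case let $\Gamma$ be an integer nearest to $I_2/I_4$, and put
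\[
U_k:=\frac{2\Gamma}{n_k-1}+b_kV_k.
\]

\begin{theorem}\label{thm:struct}
The imputation $\bx$ has the following properties in each class.
\begin{enumerate}
\item No stratum has two free cells in the same arm.
\item Free cells $g$ and $g'$, in strata $k$ and $l$, satisfy $G_g-G_{g'}=O_A(L/n_k+L/n_l)$.
\item Every flat stratum satisfies $\mu_k=\mu^\circ+O_A(1/n_k)$.
All flat strata have the same pair of free labels.
If $\lambda=0$, there is only one flat stratum.
\item If $k$ is flat and $g$ is the free cell of a simple stratum $l$, then $G_g=\lambda n_k/(n_k-1)+O_A(1/n_l)$.
\item Distinct flat strata $k$ and $l$ satisfy $U_k-U_l=O_A(|b_k|+|b_l|)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part 1.}
Raise a subject in one free cell and lower a subject in another.
Applying \eqref{eq:first} in both directions gives
\begin{equation}\label{eq:gains}
G_g-G_{g'}=O(\varepsilon/\nu+\Lambda+1/n_k+1/n_l)=O(1/A).
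\end{equation}
The gains of the two cells in one arm of a stratum differ by $2$.
For large $A$, they cannot both be free.

\emph{Part 2.}
We prove the sharper bound
\begin{equation}\label{eq:sharp}
G_g-G_{g'}=O_A(\Lambda+1/n_k+1/n_l).
\end{equation}
Call stratum $k$ \emph{large} if $n_k>A\nu$.
If $k$ or $l$ is not large, \eqref{eq:sharp} follows from \eqref{eq:gains}.

In any stratum, $\mu_k=2f-1+O(s_k/n_k)$.
Put $\rho:=f/(1-f)$.
Up to $O(\nu/n_k)$, the gains of the labels $(1,1)$, $(0,0)$, $(1,0)$, $(0,1)$ are respectively
\begin{equation}\label{eq:limits}
-\rho,\qquad-1/\rho,\qquad2-\rho,\qquad2-1/\rho.
\end{equation}
Suppose both strata are large.
For large $A$, \eqref{eq:gains} forces $g$ and $g'$ to have the same value in \eqref{eq:limits}.
The equations $\rho-1/\rho=\pm2$ have no rational solutions.
So either the labels agree, or $f=1/2$ and $a_g=a_{g'}$.
In both cases $R_g^\circ=R_{g'}^\circ$, and Lemma~\ref{lem:ratio}(a) gives $\varepsilon=O(\nu/n_k+\nu/n_l)$.
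Now \eqref{eq:gains} yields \eqref{eq:sharp}.
Taking $k=l$ in this argument also shows that a flat stratum can be large only if $f=1/2$.

\emph{Part 3.}
The first claim is \eqref{eq:sharp} with $k=l$ and $\Lambda=0$.
By \eqref{eq:gains}, every free cell of the class has gain $\lambda+O(1/A)$, so all flat strata have the same $\lambda$.
The four pairs of labels give $\lambda=-1$, $1$, $2f-1$, and $1-2f$.
Thus $\lambda$ determines the pair unless $\lambda=0$.

If $\lambda=0$, then $f=1/2$ and a flat move leaves the multiset of scores unchanged.
Given two such strata, we could apply flat moves to one and reversed flat moves to the other until some cell ceased to be free.
This would preserve $p$ and the class totals, contrary to extremality.

\emph{Part 4.}
Exchange a flat move in $k$ against $q$ lowerings in $g$, and also do the reverse.
By \eqref{eq:first},
\begin{equation}\label{eq:sf}
G_g-\lambda n_k/(n_k-1)=O(1/n_l+\varepsilon/\nu).
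\end{equation}
This suffices unless $l$ is large.

If $l$ is large, each of its arms has more than $2\nu$ subjects and so contains one of type 10.
Lower either of these two subjects and raise a subject in a free cell of $k$.
By \eqref{eq:first} and \eqref{eq:limits}, $\lambda\le-\max(\rho,1/\rho)+O(1/A)$.
Since $\lambda\ge-1$, this forces $f=1/2$ and $\lambda=-1$, and hence $a_g=-1$.

Here $|v_{k11}-v_{k00}|=n_k|\mu_k|=O_A(1)$ by Part~3.
By Lemma~\ref{lem:ratio}, the flat move has factor $\cos^{-2}\eta+O_A(1/n_k)$, and two raises in $g$ have factor $\cos^{-2}\eta+O(\nu/n_l)$.
So the right side of \eqref{eq:sf} is $O(1/n_l)+O_A(1/(\nu n_k))$.
Its left side is $1/(n_k-1)+O(\nu/n_l)$.
Since $\nu\ge\log n$ and $n\ge n_0$, it follows that $1/n_k=O(\nu/n_l)$.
The right side is therefore $O_A(1/n_l)$.

\emph{Part 5.}
Here $\alpha\ne\alpha_*$ and $\lambda\ne0$.
Put
\[
b:=|b_k|+|b_l|,\qquad\delta:=\frac1{n_k-1}-\frac1{n_l-1}.
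\]
Apply a flat move in $k$ and a reversed one in $l$ (upper signs below), or the opposite (lower signs).
Then $\Delta_2=\pm q\lambda\delta$.
We claim that
\begin{equation}\label{eq:small}
\delta=O_A(b),\qquad\varepsilon=O_A(\nu b).
\end{equation}
If $f\ne1/2$, then $b\asymp1/n_k+1/n_l$ by \eqref{eq:b} and neither stratum is large, so both bounds hold.
If $f=1/2$, then $\mu^\circ=0$ and $b\asymp n_k^{-2}+n_l^{-2}$.
Part~3 and Lemma~\ref{lem:ratio}(b) give $\varepsilon=O(|\delta|)+O_A(\nu b)$.
Applying \eqref{eq:first} with both signs gives $|\delta|=O(|\delta|/\nu)+O_A(b)$, which proves \eqref{eq:small}.

A flat move changes $W_3$ and $W_4$ by polynomials in $\bar w_k$ that depend only on $f$ and the free labels.
By Part~3, these changes are constants of the class up to $O_A(1/n_k)$.
When $f=1/2$, the change in $W_4$ is
\[
\lambda\{32+48(\bar w_k-2)^2\}=32\lambda+O_A(n_k^{-2}).
\]
The values of $\gamma_3$ and $\gamma_4$ in the two strata differ by $O(|\delta|)$, and $\gamma_3=0$ when $f=1/2$.
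So in all cases the terms $\gamma_3W_3$ and $\gamma_4W_4$ contribute $O_A(b)$ to $\Delta_3$ and $\Delta_4$.
Since $V_k=O(n_k)$, the term $3b_kV_k^2$ changes by $\pm6q\lambda b_kV_k+O(|b_k|)$, and similarly in stratum $l$.
Thus
\[
\Delta_3=O_A(b),\qquad\Delta_4=\pm6q\lambda(b_kV_k-b_lV_l)+O_A(b).
\]
Substitute into \eqref{eq:second}, using \eqref{eq:small} and $b\nu^{-2}\ge cn^{-4}$:
\[
0\ge\pm\tfrac14q\lambda I_4(U_k-U_l)+O_A(b\nu^{-2}).
\]
This holds with both signs and $|I_4|\asymp\nu^{-2}$, which proves Part~5.
\end{proof}

Part 5 involves $\Gamma$, which depends on the unknown $\bx$.
The next lemma estimates it from the distribution under one other table.

\begin{lemma}\label{lem:gamma}
Suppose $\alpha\ne\alpha_*$ and some flat stratum has treated fraction $f$.
Let $\bx'$ have the same free cells and class totals as $\bx$, and differ from it only by flat moves and their reversals.
Put $h:=1/f$ and $F(y):=\PP_{\bx'}(|S+hy|\ge t)$.
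Then
\[
\widehat\Gamma:=h^2\,\frac{F(1)-2F(0)+F(-1)}{F(2)-4F(1)+6F(0)-4F(-1)+F(-2)}
\]
is well defined and equals $\Gamma+O_A(K)$.
\end{lemma}

\begin{proof}
Let $K'$ be the number of flat strata, so that $1\le K'\le\min\{K,2\nu/(AL)\}$.
Passing from $\bx$ to $\bx'$ takes at most $n_k$ moves in stratum $k$.
It takes $O(\nu)$ moves in all, since each imputation has at most $2\nu$ low subjects.

By the cumulant formulas and Part~3 of Theorem~\ref{thm:struct}, a flat move in stratum $k$ changes $\log\phi(\eta)$ by
\[
u_2\eta^2+u_3\eta^3+O_A(\eta^2/n_k+\eta^4),\qquad-\eta_0\le\eta\le\eta_0,
\]
where $u_2$ and $u_3$ depend only on the class.
In each class, the moves and the reversed moves are equal in number.
The total change is therefore $\chi(\eta)=O_A(K'\eta^2+\nu\eta^4)$.
In particular, the variance under $\bx'$ is $\sigma^2+O_A(K')\asymp\nu$.

The two imputations have the same live points.
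Indeed, at a point that is live for either one, classes with a flat stratum have no strays, and the other classes are identical.
On the live arcs, the exact multiplication rule in the proof of Lemma~\ref{lem:exch} gives $\phi_{\bx'}(\theta_0+\eta)=e^{\chi(\eta)}\phi_{\bx}(\theta_0+\eta)$.
Applying \eqref{eq:env} to both imputations, we get $|\phi_{\bx'}-\phi_{\bx}|\le|\chi(\eta)|e^{-c\nu\eta^2}$ there.

For $r=2,4$, the $r$th central difference of $F$ at $0$ is
\[
-\int H(\theta)\phi_{\bx'}(\theta)(2\cos h\theta-2)^{r/2}\,d\theta.
\]
By \eqref{eq:period}, the last factor equals $(\ii h\eta)^r\{1+O(\eta^2)\}$ on the live arcs.
So the central difference is
\[
h^rI_r+O_A(K'\nu^{-r/2-1})=h^rI_r\{1+O_A(K'/\nu)\}.
\]
Since $K'/\nu=O(1/\log n)$ and $I_2/I_4=O(\nu)$, the lemma follows.
\end{proof}

\subsection{The algorithm}

Parts 2 and 5 of Theorem~\ref{thm:struct} are approximate linear systems of the following form.

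\begin{lemma}\label{lem:list}
Let $F_1,\dots,F_r$ be affine functions whose slopes $\beta_j$ are nonzero and have the same sign, and let $\omega\ge1$.
The integer vectors $(y_1,\dots,y_r)$ that have a given sum and satisfy
\[
|F_j(y_j)-F_{j'}(y_{j'})|\le\omega(|\beta_j|+|\beta_{j'}|)\quad\text{for all }j,j'
\]
lie in an explicit list of length at most $(10\omega)^r$.
\end{lemma}

\begin{proof}
Let $|\beta_1|$ be smallest.
Each $y_j$ is within $2\omega$ of $F_j^{-1}(F_1(y_1))$.
The sum of these $r$ expressions is affine in $y_1$ with slope at least $1$.
So the given sum confines $y_1$ to a known interval of length $4\omega r$.
This leaves at most $(4\omega r+1)(4\omega+1)^{r-1}\le(10\omega)^r$ vectors.
\end{proof}

Suppose the counts in the cells that are not free are given.
In a simple stratum, the gain of the free cell $g$ is affine in $x_g$, with slope $-2f(1-f)h_g^2/n_k$.

In a flat stratum, $n_k\mu_k\in q^{-1}\ZZ$, so Part~3 allows $O_A(1)$ values of $\mu_k$.
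The integers $qf$ and $q(1-f)$ are coprime, so pairs of free counts with the same $\mu_k$ differ by flat moves.
We index these pairs by an integer \emph{position}, which a flat move increases by $1$.
The positions that keep both cells free form an interval.
The quantity $U_k$ is affine in the position, with slope $q\lambda b_kn_k/(n_k-1)$.
If $\lambda\ne0$, these slopes are nonzero and have one sign within a class.

The constants $C_0$, $A$, $n_0$, and those in Theorem~\ref{thm:struct} and Lemma~\ref{lem:gamma} depend only on $\alpha$ and $Q$.
They are built into the following algorithm.

\begin{algorithm}\label{alg}
Input: an observed table $\bn$. Output: the confidence set $\mathcal C_\alpha$.
\begin{enumerate}
\item If $n<n_0$, test every compatible table and stop.
Otherwise compute $\sigma_*(D)$ for all $D$, and decide the values that are not borderline by Lemma~\ref{lem:screen}(a).
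\item Loop over the borderline $D$, the class totals consistent with $D$, the sets of free cells allowed by Parts~1 and~3 of Theorem~\ref{thm:struct}, and the counts in the other cells.
\begin{enumerate}
\item In each flat stratum, loop over the values of $\mu_k$ allowed by Part~3.
\item In each class, loop over the free counts of the simple strata.
Use Part~4 if the class has a flat stratum, and Part~2 with Lemma~\ref{lem:list} if it does not.
\item The sum of the positions in each class is now fixed.
If no class has two flat strata, this determines the imputation.
Otherwise choose any positions in the allowed intervals with the required sums, and compute $\widehat\Gamma$ for that imputation.
For each integer $\Gamma$ allowed by Lemma~\ref{lem:gamma}, list the positions by Part~5 and Lemma~\ref{lem:list}.
\item Test each imputation obtained, and retain $D/n$ if one is accepted.
\end{enumerate}
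Discard any branch that is infeasible or in which $\widehat\Gamma$ is undefined.
\item Return the values retained in Steps 1 and 2.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $n<n_0$ there are at most $n_0^{4K}$ imputations, which is within the bound for large $C$.
Suppose $n\ge n_0$.
\begin{enumerate}
\item \emph{The output is $\mathcal C_\alpha$.}

Step~1 is correct by Lemma~\ref{lem:screen}.
Step~2 retains a value only if it finds an accepted compatible table.
Conversely, let $D$ be borderline with $D/n\in\mathcal C_\alpha$.
Take an accepted imputation with that $D$, and an extremal $\bx$ with the same class totals.
Then $\bx$ is accepted.
If it has no free cell, the outer loop of Step~2 lists it.
Otherwise it is listed by Theorem~\ref{thm:struct} and Lemmas~\ref{lem:gamma} and~\ref{lem:list}.

\item \emph{The bound on the number of tests holds.}

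There are $O(1)$ borderline values.
Each has at most $(n+1)^{J-1}$ vectors of class totals, or $(n+1)^{K-1}$ if $\alpha=\alpha_*$.
There are at most $2^{4K}$ sets of free cells, and each other cell has at most $2AL+2$ possible counts.
Steps~2(a)--(c) contribute a factor $O_A(L)$ per simple stratum, a factor $O_A(1)$ per flat stratum, and one factor $O_A(K)$ for $\Gamma$.
Each of the $4K$ cells thus accounts for a factor $O_A(\log n)$.
Computing $\widehat\Gamma$ requires one randomization distribution, which we count as one more test in its branch.
The product is within the stated bound for a suitable $C=C(\alpha,Q)$.

\item \emph{The remaining work is polynomial per branch.}

To compute $\sigma_*^2(D)$, enumerate the imputations of each stratum separately and record the largest $V_k$ for each value of $v_{k10}-v_{k01}$.
Then combine the strata by dynamic programming over the running sum of these values.
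It is enough to know $z\sigma_*(D)$ to within $1$, since Lemma~\ref{lem:screen} holds for every large enough $C_0$.

The distribution of $S_k$ is obtained from $O(n_k^3)$ multivariate hypergeometric probabilities.
That of $S$ follows by convolving $K$ arrays of length $O(n)$.
These calculations can be done exactly by counting assignments, using integers no larger than $2^n$.
The positions in Step~2(c) can be chosen greedily, and the lists are generated by rational arithmetic on numbers of polynomial length.\qedhere
\end{enumerate}
\end{proof}

\end{document}
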